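\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\cT}{\mathbf{c}^{\mathrm{T}}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}[1]{\mathrm{E}\left\{#1\right\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Minimax Optimality for Phase Offset Estimators in IEEE 1588}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clocks synchronized through IEEE 1588 must infer their phase offset from timestamps corrupted by queuing delays.
Guruswamy, Blum, Kishore and Bordogna showed that a vector form of the Pitman estimator solves this problem: it is shift invariant, minimax, best among shift invariant estimators, and unbiased.
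In this paper, we give a simpler proof of their theorem.
The parameter values compatible with an observation form a set of bounded diameter, and a wide Laplace prior is almost constant on every such set.
Minimaxity then follows from one chain of three inequalities.
The argument computes no Bayes estimator, has no boundary terms, and takes no limit under an integral sign.
A brief truncation step extends it to unbounded delays.
\end{abstract}

\section{Introduction}

Cellular base stations have to agree on the time to within about a microsecond, and many of them obtain it over a packet network using the IEEE 1588 protocol.
A slave clock trades timestamped packets with a master clock, and these packets wait for random times in the switches along the way.
Recovering the difference between the two clocks is the problem of \textit{phase offset estimation} (POE).
Guruswamy \textit{et al.} \cite{gbkb} cast POE as a \textit{vector location parameter problem}.
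Their main result \cite[Theorem~1]{gbkb} is that an extension of the Pitman estimator \cite{pitman} has the smallest possible worst-case mean squared error (MSE).

Results of this kind go back to Girshick and Savage \cite{gs}, who used uniform priors on growing intervals.
Versions of their method appear in \cite[Sec.~4.7]{ferguson}, \cite[Theorem~5.3.5]{lc}, \cite[Theorem~E.5]{cd} and \cite{gbkb}.
Another route is through general theorems of Hunt--Stein type \cite{kiefer}.
The closest work to ours, and the simplest earlier proof known to us, is that of Maruyama and Strawderman \cite{ms}, who shortened the argument by using Gaussian priors.
Their proof still has to construct a sequence of Bayes estimators and control its limit.

In this paper, we avoid that work by using the prior $p(\vth)\propto e^{-\varepsilon\|\vth\|}$.
Section~\ref{sec:model} recalls the POE models.
Section~\ref{sec:general} states the theorem of \cite{gbkb} and describes the new argument, and Section~\ref{sec:poe} applies it to POE.
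Section~\ref{sec:unbounded} removes the assumption of finite support, and Section~\ref{sec:compare} compares the argument with earlier ones.
The proofs, collected in the appendix, use no result from the cited works.

The theorems themselves are known, and so are the separate ideas we draw on.
It is classical that a constant-risk estimator is minimax if it comes arbitrarily close to being Bayes \cite[Sec.~2.11]{ferguson}.
Treating a prior as flat where the likelihood is concentrated is the principle of stable estimation of Edwards, Lindman and Savage \cite{els}.
The ratio bound for the Laplace density is the one behind the Laplace mechanism of differential privacy \cite{dmns}.
Our contribution is to combine these into a proof of minimaxity, which we have not seen done before.

\section{System Model}\label{sec:model}

We follow the models of \cite{gbkb}.
Once the known delay asymmetry is removed, a block of $P$ two-way exchanges yields the timestamp differences
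\begin{align}
y_{i,1}=d+\delta+w_{i,1},\qquad y_{i,2}=d-\delta+w_{i,2}
\end{align}
for $i=1,\dots,P$.
Here $\delta$ is the phase offset, $d$ is the fixed path delay, and the queuing delays $w_{i,k}\in[0,L]$ have a known joint pdf.
There are three cases.
\begin{enumerate}
\item \textit{K-model}: $d$ is known and subtracted, so the unknown is $\vth=\delta$.
\item \textit{S-model}: the unknown is $\vth=(d,\delta)$.
\item \textit{M-model}: $B$ earlier blocks are also observed. They share $d$ but have their own offsets, so $\vth=(d,\delta,\delta_1,\dots,\delta_B)$.
\end{enumerate}
In each case the data are a known linear function of $\vth$ plus noise, and $\delta$ is a linear function of $\vth$.

\section{Minimax Estimation for Vector Location Parameter Problems}\label{sec:general}

All functions below are Borel measurable, and $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm.
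Integrals in $\vth$ run over $\R^M$.

\begin{definition}[Vector Location Parameter Problem]
We observe $\vx=\mG\vth+\vw\in\R^N$, where $\mG$ is a known matrix, $\vth\in\R^M$ is unknown, and $\vw$ has a known pdf $f_0$.
Thus $\vx$ has the pdf $f(\vx|\vth)=f_0(\vx-\mG\vth)$.
The quantity to be estimated is $\cT\vth$, for a given $\mathbf{c}\in\R^M$.
\end{definition}

The estimator of interest is
\begin{align}
g^*(\vx)=\frac{\int \cT\vth\, f(\vx|\vth)\dd\vth}{m(\vx)},\quad
m(\vx)=\int f(\vx|\vth)\dd\vth. \label{eq:pitman}
\end{align}
This formula presupposes that $\mG$ has full column rank, since otherwise $m$ takes only the values $0$ and $\infty$.
We may therefore fix a matrix $\mH$ with $\mH\mG=\mathbf{I}$.
Call $\vx$ \textit{regular} if $0<m(\vx)<\infty$ and the numerator in (\ref{eq:pitman}) converges absolutely.
So that $g^*$ is defined everywhere, we put $g^*(\vx)=\cT\mH\vx$ at all other points.

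\begin{definition}[Finite Support]\label{def:support}
The pdf $f_0$ has finite support if it vanishes outside a bounded set $S$, such as $[0,L]^N$.
\end{definition}

Let $\Theta(\vx)=\{\vth: f(\vx|\vth)>0\}$ be the set of parameters compatible with $\vx$.
Under finite support $\Theta(\vx)\subseteq\mH(\vx-S)$, so for every $\vx$,
\begin{align}
\operatorname{diam}\Theta(\vx)\le D:=\|\mH\|\operatorname{diam}S. \label{eq:diam}
\end{align}
In this case the observation is also regular with probability one.\footnote{Write $\vx=\vu+\mG\vh$ with $\vu$ orthogonal to the range of $\mG$. Then $m(\vx)=m(\vu)$, and $m(\vu)$ is a constant multiple of the marginal pdf of $\vu$. Hence it is positive and finite with probability one. (If $M=N$, then $\vu=\mathbf{0}$ and $m=1/|\det\mG|$.) The numerator then converges absolutely because $\Theta(\vx)$ is bounded.}

An estimator $g$ is assessed by the following quantities, which may be infinite.
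\begin{enumerate}
\item \textit{Conditional MSE}: $\mathcal{R}(g,\vth)=\E{[g(\vx)-\cT\vth]^2\,|\,\vth}$.
\item \textit{Maximum MSE}: $\mathcal{M}(g)=\sup_{\vth}\mathcal{R}(g,\vth)$.
\item \textit{Average MSE} under a prior pdf $p$:
$\mathcal{B}(g,p)=\int\mathcal{R}(g,\vth)\,p(\vth)\dd\vth$.
\end{enumerate}
Clearly $\mathcal{B}(g,p)\le\mathcal{M}(g)$.
An estimator is \textit{minimax} if it minimizes $\mathcal{M}$ over all estimators.

\begin{definition}[Shift Invariant Estimator]
An estimator $g$ is shift invariant if $g(\vx+\mG\vh)=g(\vx)+\cT\vh$ for all $\vx\in\R^N$ and $\vh\in\R^M$.
\end{definition}

\begin{lemma}\label{lem:const}
The error of a shift invariant estimator $g$ equals $g(\vw)$. Hence, for all $\vth$ and $p$,
\begin{align}
\mathcal{R}(g,\vth)=\mathcal{M}(g)=\mathcal{B}(g,p)=\E{g(\vw)^2}.
\end{align}
\end{lemma}

We can now state the theorem of \cite{gbkb}.

\begin{theorem}[Minimax estimator]\label{thm:main}
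Suppose that $f_0$ has finite support. Then:
\begin{enumerate}[(i)]
\item $g^*$ is shift invariant.
\item $\mathcal{M}(g^*)\le\mathcal{M}(g)$ for every estimator $g$.
\item $\mathcal{R}(g^*,\vth)\le\mathcal{R}(g,\vth)$ for every shift invariant $g$ and every $\vth$.
\item $\E{g^*(\vx)-\cT\vth\,|\,\vth}=0$ for every $\vth$.
\end{enumerate}
\end{theorem}

The substance of the theorem is (ii), and the idea is as follows.
Being a mean, $g^*(\vx)$ minimizes the squared error integrated against $f(\vx|\vth)\dd\vth$.
The prior $p(\vth)\propto e^{-\varepsilon\|\vth\|}$ varies by a factor of at most $e^{\varepsilon D}$ over $\Theta(\vx)$, wherever that set lies.
So $g^*(\vx)$ stays optimal up to this factor when $p$ is inserted in the integral.
Integrating over $\vx$ gives $\mathcal{M}(g^*)\le e^{\varepsilon D}\mathcal{M}(g)$, and $\varepsilon>0$ is arbitrary.

\section{Application to the POE Problem}\label{sec:poe}

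In all three models of Section~\ref{sec:model}, the noise pdf vanishes outside $[0,L]^N$.
It remains to check that $\mG\vth$ determines $\vth$.
\begin{enumerate}
\item \textit{K-model}: the entries of $\mG\vth$ are $\pm\delta$.
\item \textit{S-model}: the entries are $d\pm\delta$, whose half-sum and half-difference are $d$ and $\delta$.
\item \textit{M-model}: the same computation applies to each block.
\end{enumerate}
Thus $\mG$ has full column rank.
By Theorem~\ref{thm:main}, formula (\ref{eq:pitman}) with $\cT\vth=\delta$ gives an unbiased minimax estimate of the phase offset under each model.

\section{Minimax Estimation under Unbounded Delays}\label{sec:unbounded}

The proof in \cite{gbkb} takes finite support to mean that $f_0$ vanishes outside $[0,L]^N$, a case included in Definition~\ref{def:support}.
The literal wording of \cite[Definition~2]{gbkb} asks for less, namely that $f_0$ vanish when every coordinate is outside $[0,L]$.
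The next theorem covers that reading too, along with exponential and other unbounded delays.
It assumes only what is needed for the assertions to have a meaning.

\begin{theorem}\label{thm:general}
Let $f_0$ be any pdf for which the observation is regular with probability one.
Then (i)--(iii) of Theorem~\ref{thm:main} hold, and (iv) holds whenever the error of $g^*$ is integrable.
\end{theorem}

The proof applies Theorem~\ref{thm:main} to a truncation of $f_0$.
Truncation is a standard device in this subject; see \cite[Sec.~4.7]{ferguson}.

\section{Comparison with Earlier Proofs}\label{sec:compare}

Our argument needs a proper prior for which $p(\vth)/p(\vth')$ is close to $1$ for \textit{all} pairs with $\|\vth-\vth'\|\le D$.
The priors used earlier lack this property, which accounts for their additional steps even when the noise is bounded.
\begin{enumerate}[1.]
\item \textit{Uniform priors}:
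The density drops to zero at the edge of a cube, so a boundary layer has to be separated off and shown to be negligible.
The proof in \cite{lc} combines this with a limit of Bayes estimators.
The one in \cite{ferguson} avoids Bayes estimators, but treats a single observation, changes variables in a double integral, and handles larger samples by conditioning on their differences.
In \cite{gbkb}, the Bayes estimators are replaced by their pointwise limit while the prior is still changing. Justifying this also requires a boundary estimate.

\item \textit{Gaussian priors}:
There is no boundary, but the density ratio is unbounded in the tails.
The proof in \cite{ms} writes down the Bayes estimators and makes three changes of variable.
It then finds the limit of the recentered estimators by dominated convergence and concludes with Fatou's lemma.

\item \textit{Laplace priors}:
The ratio bound holds everywhere, by the triangle inequality.
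Beyond the constancy of the risk of $g^*$, which all these proofs use, we need only the least squares property of a mean and one exchange of nonnegative integrals.
The only limit taken is $e^{\varepsilon D}\to1$.
\end{enumerate}
For unbounded noise the saving is smaller.
The passage to Theorem~\ref{thm:general} uses dominated convergence and Fatou's lemma once each, as \cite{ms} does, though with no recentering or rescaling.

\section{Conclusions}

The minimax property of the vector Pitman estimator under bounded noise reduces to the fact that a mean minimizes squared error.
A Laplace prior carries this fact from each individual observation to the maximum MSE, at the cost of a factor that can be made arbitrarily close to one.
The argument is the same in every dimension and covers all three POE models of \cite{gbkb}.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:const}]
Shift invariance gives $g(\vw+\mG\vth)-\cT\vth=g(\vw)$, and the distribution of $\vw$ does not depend on $\vth$.
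\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We have $f(\vx+\mG\vh|\vth+\vh)=f(\vx|\vth)$.
Hence replacing $\vx$ by $\vx+\mG\vh$ in (\ref{eq:pitman}) preserves regularity, leaves the denominator unchanged, and adds $\cT\vh\,m(\vx)$ to the numerator.
At points that are not regular, the claim follows from $\mH\mG=\mathbf{I}$.

\medskip
(ii) Let $g$ be any estimator, let $\varepsilon>0$, and let $p$ be the pdf on $\R^M$ proportional to $e^{-\varepsilon\|\vth\|}$.
Fix a regular $\vx$, and let $a$ be the infimum of $p$ over $\Theta(\vx)$.
By (\ref{eq:diam}) and the triangle inequality,
\begin{align}
a\le p(\vth)\le e^{\varepsilon D}a\qquad\text{for all }\vth\in\Theta(\vx). \label{eq:flat}
\end{align}
Put $\ell_g(\vth)=[g(\vx)-\cT\vth]^2f(\vx|\vth)$, and define $\ell_{g^*}$ likewise.
Both functions are nonnegative and vanish off $\Theta(\vx)$.
Integrating in $\vth$,
\begin{align}
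\int\!\ell_{g^*}\,p\le e^{\varepsilon D}a\!\int\!\ell_{g^*}\le e^{\varepsilon D}a\!\int\!\ell_{g}\le e^{\varepsilon D}\!\int\!\ell_{g}\,p. \label{eq:chain}
\end{align}
The outer inequalities come from (\ref{eq:flat}).
The middle one holds because, by (\ref{eq:pitman}), $\int\ell_g-\int\ell_{g^*}=[g(\vx)-g^*(\vx)]^2m(\vx)\ge0$.

Now integrate the two ends of (\ref{eq:chain}) over the regular $\vx$, which have probability one under every $\vth$.
Tonelli's theorem and Lemma~\ref{lem:const} give
\begin{align}
\mathcal{M}(g^*)=\mathcal{B}(g^*,p)\le e^{\varepsilon D}\mathcal{B}(g,p)\le e^{\varepsilon D}\mathcal{M}(g).
\end{align}
Letting $\varepsilon\to0$ proves (ii).

\medskip
(iii) If $g$ is shift invariant, then Lemma~\ref{lem:const} and (ii) give
$\mathcal{R}(g^*,\vth)=\mathcal{M}(g^*)\le\mathcal{M}(g)=\mathcal{R}(g,\vth)$.

\medskip
(iv) By Lemma~\ref{lem:const}, the bias is $\int g^*(\vw)f_0(\vw)\dd\vw$.
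This integral converges absolutely: with probability one $\mathbf{0}\in\Theta(\vw)$, and so $|g^*(\vw)|\le\|\mathbf{c}\|D$.
Write $\vw=\vu-\mG\vth$ with $\vu$ orthogonal to the range of $\mG$, and integrate first in $\vth$.
Only regular $\vu$ contribute, since the others have probability zero.
For these, (i) and (\ref{eq:pitman}) show that the inner integral is
\begin{align}
\int[g^*(\vu)-\cT\vth]\,f(\vu|\vth)\dd\vth=0.
\end{align}
By Fubini's theorem, the bias is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apart from regularity and the integrability of the error, which are now assumed, finite support was used above only in part (ii).
So it suffices to prove (ii).

Let $r$ be an integer large enough that $q_r=\Pr\{\|\vw\|\le r\}>0$.
Define the pdf $f_r(\vw)=f_0(\vw)\mathbf{1}_{\{\|\vw\|\le r\}}/q_r$.
Let $g_r$ and $\mathcal{M}_r$ be the estimator (\ref{eq:pitman}) and the maximum MSE for the noise pdf $f_r$.
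Since $f_0\ge q_rf_r$, Theorem~\ref{thm:main} and Lemma~\ref{lem:const} give, for every estimator $g$,
\begin{align}
\mathcal{M}(g)\ge q_r\mathcal{M}_r(g)&\ge q_r\mathcal{M}_r(g_r)\nonumber\\
&=\E{g_r(\vw)^2\,\mathbf{1}_{\{\|\vw\|\le r\}}}. \label{eq:trunc}
\end{align}
For $\vw$ regular and $r$ large, $g_r(\vw)$ is the ratio (\ref{eq:pitman}) with both integrals restricted to $\{\vth:\|\vw-\mG\vth\|\le r\}$.
These sets increase to $\R^M$ and both integrals converge absolutely, so $g_r(\vw)\to g^*(\vw)$.
Fatou's lemma applied to (\ref{eq:trunc}) yields $\mathcal{M}(g)\ge\E{g^*(\vw)^2}=\mathcal{M}(g^*)$.
\end{proof}

\end{document}
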